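# The Optimal Mixture of Nonlinearities for Random Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A random feature model replaces a kernel by finitely many randomly drawn neurons, and the distribution of these neurons is a design choice. Adlam, Levinson and Pennington observed that, at a fixed ridge, a mixture of nonlinearities can beat the best single one, and they raised the problem of finding the optimal mixture. We address this problem with the ridge also optimized. Our main tool is a sharp inequality that bounds the width of any iid random feature model in terms of the mean and variance of its hat matrix. It needs no assumption on the features or the data. For targets with a power-law spectrum on the sphere, it yields the exact asymptotic minimum of the test error over all iid random features of a given width. The minimum is attained by an explicit mixture in which each neuron computes one Gegenbauer polynomial. Every single nonlinearity is strictly worse at every width, and near the kernel limit it needs more neurons by a factor that grows without bound with the smoothness of the target.

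## 1 Introduction

Random features [1] are both a practical approximation to kernel methods and a solvable model of wide neural networks. For many given feature distributions, the test error is now known exactly. Much less is known about the converse question: with a budget of $n$ neurons, which distribution should they be drawn from, and how small can the error be?

Adlam, Levinson and Pennington [2] pointed out that the activation function can itself be random. They gave an example in which a mixture of nonlinearities has a smaller test error than every single nonlinearity. In that example the ridge is held at a suboptimal value, and a linear activation with a tuned ridge does better than the mixture. This leaves open whether mixtures help once everything is tuned, and what the best mixture is.

Formulas for the test error do not settle these questions. They rely on concentration properties of the features, and an optimization over all feature distributions includes those for which such properties fail. We need a lower bound that holds for every distribution and still has the right constant. This paper proves such a bound and shows that a mixture of nonlinearities attains it.

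### 1.1 Our contributions

The main contribution is an exact characterization of the trade-off between width and error in ridge regression with iid random features. It has the following parts.

- A distribution-free, non-asymptotic inequality between the width and the first two moments of the hat matrix, which the Marchenko–Pastur law saturates (Thm. 1). It gives a lower bound on the error for any dataset (Thm. 2).
- The exact asymptotic minimum of the test error on the sphere over all iid features, of any architecture, together with a mixture of nonlinearities that attains it (Thm. 3).
- A proof that no single nonlinearity attains this minimum at any width. For a spectrum decaying like $i^{-\alpha}$ with $\alpha$ large, a single nonlinearity needs at least about $\alpha/4$ times as many neurons to approach the kernel limit (Thm. 4).
- A proof that in the Gaussian-equivalent model of [2], where the teacher is linear and isotropic, no mixture beats a linear activation with a tuned ridge (Cor. 1).

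### 1.2 Related work

Besides [2], the closest work on the design question is by Wang and Bento [3], who optimize a single activation function within the asymptotic formulas of [4]. Deterministic equivalents for a given feature distribution are derived in [5] under concentration assumptions. Leverage-score sampling and related analyses [6, 7, 8] determine sufficient widths up to constants and logarithms. Drawing a random polynomial degree for each feature goes back to [9], and [10] optimizes the number of features per degree for entrywise kernel approximation. The Gegenbauer features of [11] use a single activation on the sphere. Mixtures have also been studied for signal propagation [12]. None of these works identifies the smallest error achievable at a given width.

On the mathematical side, we use the determinantal surrogate designs of Dereziński, Liang and Mahoney [13] and their expected-determinant identity. There the surrogate is a tractable replacement for an iid design. Here we use the fact that an iid design of Poisson size is an exact mixture of surrogates. The step that achieves this, writing an inverse determinant as a Gaussian integral, is familiar from the supersymmetric method [14]. Earlier distribution-free extremality results include Mourtada's bound for least squares [15] and the erasure Welch bound [16]. Marchenko–Pastur laws for spherical harmonics in growing dimension appear in [17].

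## 2 Preliminaries

Consider data $x_1,\dots,x_m$ with labels $y\in\mathbb R^m$. The features $\varphi_1,\dots,\varphi_n$ are iid random functions, and $n$ is the *width*. A *mixture of nonlinearities* has $\varphi_a(x)=f(w_a\cdot x;b_a)$, where the parameter $b_a$ is independent of the weight $w_a$. A *single nonlinearity* has $\varphi_a(x)=f(w_a\cdot x)$.

Ridge regression returns $\hat\theta=\sum_a\beta_a\varphi_a$, where $\beta$ minimizes $\sum_j(y_j-\hat\theta(x_j))^2+\gamma|\beta|^2$ and $\gamma>0$. Let $F$ be the $m\times n$ matrix with entries $\varphi_a(x_j)/\sqrt\gamma$ and columns $F_a$. The kernel matrix, resolvent and *hat matrix* are
$$K=FF^\top,\qquad G=(I+K)^{-1},\qquad H=I-G .$$
The fitted values are $Hy$. We use the same definitions for any finite collection of vectors.

We have $0\preceq H\preceq I$ and $\operatorname{rank}H\le n$. Adding a column $f$ increases $H$ by
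$$\frac{Gff^\top G}{1+f^\top Gf},\tag{1}$$
a rank-one matrix of trace at most 1.

Our inequality is cleanest when the number of features is Poisson with mean $p$, which we call *Poisson width* $p$. By Eq. (1), passing between width $n$ and Poisson width $n$ changes $H$ by at most $\sqrt n$ in expected trace norm.

## 3 Result for the hat matrix

### 3.1 Main theorem

**Theorem 1.** *Let the columns of $F$ be iid from any distribution on $\mathbb R^m$, with Poisson width $p$, and let $M=\mathbb EH$. Then for every symmetric matrix $A\succeq I$,*
$$\mathbb E\operatorname{tr}(AHAH)-2\operatorname{tr}(AM)+p\ \ge\ \operatorname{tr}\big[((A-I)M)^2\big].\tag{2}$$

The proof is in Sec. B of the Supplementary Materials. After conditioning on one auxiliary Gaussian vector, the features form a determinantal design. For such a design, the difference between the two sides of Eq. (2) is exactly a variance.

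**Remark 1.** Taking $A=aI$ and optimizing over $a\geq1$ gives
$$(p-\operatorname{tr}M^2)\;\mathbb E\|H-M\|_F^2\ \ge\ \big(\operatorname{tr}M(I-M)\big)^2.\tag{3}$$
Thus iid features cannot shrink a direction by a factor strictly between 0 and 1 without creating variance, and reducing this variance costs width.

### 3.2 Equality and the price of a mode

Take $\pi N$ isotropic Gaussian vectors in $\mathbb R^N$ with mean squared norm $r$, and let $N\to\infty$. The Marchenko–Pastur law gives $\mathbb E\operatorname{tr}H/N\to u$ and $\mathbb E\operatorname{tr}H^2/N\to u^2+V$, where $u\in[0,1]$ and
$$u=\pi\,\frac{r(1-u)}{1+r(1-u)},\qquad V=\frac{u^2(1-u)^2}{\pi-u^2}.\tag{4}$$
This is equality in Eq. (3).

Now consider a mode with signal-to-noise ratio $\tau$, and suppose that each neuron has a price $t^2$. Put $\omega=\sqrt{1+\tau}$ and define
$$q_t(\tau,u)=\tau(1-u)^2+u^2+2t\omega\,u(1-u)+t^2u^2,\qquad \Phi_t(\tau)=\min_{0\le u\le1}q_t(\tau,u).\tag{5}$$
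Let $u_t(\tau)$ be the minimizer, and set $\pi_t=u_t^2+(\omega/t)\,u_t(1-u_t)$. With $v=\omega-t$ we have $q_t=\tau-2(\omega v-1)u+v^2u^2$. This gives three regimes, for which we also define a squared amplitude $r_t$.

| Regime | Condition | $u_t$ | $\Phi_t$ | $\pi_t$ | $r_t$ |
|---|---|---|---|---|---|
| ignored | $\omega v\le1$ | $0$ | $\tau$ | $0$ | – |
| shrunk | $1/\omega<v<1/t$ | $(\omega v-1)/v^2$ | $u_t+t/v$ | $u_t/(tv)$ | $tv^3/(1-tv)^2$ |
| saturated | $tv\ge1$ | $1$ | $1+t^2$ | $1$ | $\infty$ |

A mode is *active* if it is not ignored. With $\pi=\pi_t$ and $r=r_t$, Eq. (4) gives $u=u_t$ and $V=(t/\omega)u(1-u)$. The error per mode is then
$$\tau(1-u)^2+u^2+\omega^2V=\Phi_t(\tau)-t^2\pi_t(\tau).\tag{6}$$
The next section shows that no iid features do better.

## 4 Statistical implications

### 4.1 A lower bound for arbitrary features and data

For orthonormal vectors $e_1,\dots,e_N$ and numbers $\tau_i\ge0$, define
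$$\mathcal L(H)=\sum_{i\le N}\big(\tau_i|Ge_i|^2+|He_i|^2\big).\tag{7}$$
Suppose $y=\theta+\varepsilon$, where the signal, noise and features are independent and the noise is centered with covariance $\sigma^2I$. If $(\sigma^2\tau_i,e_i)_{i\le m}$ are the eigenpairs of $\mathbb E\theta\theta^\top$, then $\mathbb E|Hy-\theta|^2=\sigma^2\,\mathbb E\mathcal L(H)$.

**Theorem 2.** *For any iid features of Poisson width $p$ and any $t>0$,*
$$\mathbb E\mathcal L(H)\ge\sum_{i\le N}\Phi_t(\tau_i)-t^2p .$$
*For width exactly $n$, the same bound holds with $p=n$ and $2(t+1/t)^2\sqrt n$ subtracted from the right side.*

*Proof.* Let $Q$ project onto the orthogonal complement of the $e_i$. Set
$$A=\sum_i\max(\omega_i/t,1)\,e_ie_i^\top+Q,\qquad \Omega=\sum_i\omega_i^2e_ie_i^\top .$$
Then $\mathcal L=\sum_i\tau_i(1-2H_{ii})+\operatorname{tr}\Omega H^2$. Since $t^2A^2\succeq\Omega$ and $H^2\preceq H$,
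$$\operatorname{tr}\Omega H^2\ge t^2\operatorname{tr}(AHAH)+\tfrac{t^2}2\|AH-HA\|_F^2-\operatorname{tr}\big[(t^2A^2-\Omega)H\big].$$
Apply Thm. 1 and use $\operatorname{tr}[((A-I)M)^2]\ge\sum_i(A_{ii}-1)^2M_{ii}^2$. This gives
$$\mathbb E\mathcal L+t^2p\ \ge\ \sum_{i\le N}\tilde q_i(M_{ii})+t^2\operatorname{tr}QM+\tfrac{t^2}2\,\mathbb E\|AH-HA\|_F^2,\tag{8}$$
where $\tilde q_i(u)=q_t(\tau_i,u)$ if $\omega_i\ge t$, and $\tilde q_i(u)=\tau_i+(2+t^2-\omega_i^2)u$ otherwise. In both cases the minimum of $\tilde q_i$ on $[0,1]$ is $\Phi_t(\tau_i)$.

For fixed width, first lower each $\tau_i$ until $\omega_i\le t+1/t$. This decreases $\mathcal L$ and leaves $\Phi_t(\tau_i)$ unchanged. By Eq. (1), each added or deleted feature then changes $\mathcal L$ by at most $2(t+1/t)^2$. ∎

The theorem extends to features in a separable Hilbert space by projecting them onto increasing finite-dimensional subspaces.

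### 4.2 A mixture of nonlinearities is optimal among all random features

Fix $d\ge2$. Let $Y_1,Y_2,\dots$ be real spherical harmonics on $S^d\subset\mathbb R^{d+1}$, orthonormal for the uniform probability measure and ordered by degree. Let $N_\ell$ be the number of degree $\ell$, and let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$. We make the following assumptions.

1. The $x_j$ are iid uniform on $S^d$ and $y_j=\theta(x_j)+\varepsilon_j$, where the noise is iid and centered with variance $\sigma^2>0$.
2. The target $\theta=\sum_i\theta_iY_i$ satisfies $\mathbb E\theta_i\theta_j=\lambda_i\delta_{ij}$. Here $\lambda_i>0$ depends only on the degree, and $\lambda_i\sim\Lambda i^{-\alpha}$ with $\alpha>1$.
3. The target, inputs, noise and features are independent. For mixtures and single nonlinearities, $w_a$ is uniform on $S^d$.

The number of learnable modes is of order $D=(m\Lambda/\sigma^2)^{1/\alpha}$. Mode $i$ has signal-to-noise ratio $\tau_i=m\lambda_i/\sigma^2\sim(i/D)^{-\alpha}$. We take $n=\lfloor\kappa D\rfloor$ and normalize the test error as
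$$\mathcal R=\frac{m}{\sigma^2D}\,\mathbb E\|\hat\theta-\theta\|_{L^2}^2 .$$
For a function $g$ of $\tau$, write $\langle g\rangle=\int_0^\infty g(x^{-\alpha})\,dx$.

**Theorem 3.** *For every $\kappa>0$, the infimum of $\mathcal R$ over all feature distributions and all ridges converges, as $m\to\infty$, to*
$$W(\kappa)=\sup_{t>0}\big[\langle\Phi_t\rangle-t^2\kappa\big].\tag{9}$$
*The supremum is attained at any $t$ with $\langle\pi_t\rangle=\kappa$. The same limit is obtained if the infimum is restricted to mixtures in which every activation is a multiple of one Gegenbauer polynomial.*

The optimal mixture is explicit. If $\tau$ is the signal-to-noise ratio of degree $\ell$, a neuron takes the activation
$$f(\,\cdot\,;\ell)=\sqrt{\gamma\,r_t(\tau)N_\ell/m}\;P_\ell\qquad\text{with probability}\qquad \pi_t(\tau)N_\ell/n .\tag{10}$$
Sec. D gives the small modification that makes all amplitudes finite.

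**Remark 2.** The mixture can be realized by an additive random bias. Since $|w\cdot x|\le1$, one can place the activation of degree $\ell$ on the interval $[3\ell-1,3\ell+1]$ and use the bias $3\ell$.

### 4.3 Every single nonlinearity is strictly worse

Let $S(\kappa)=\liminf_{m}\inf_{f,\gamma}\mathcal R$, where $f$ ranges over all single nonlinearities for which $f(w\cdot x)$ is square integrable. Both $f$ and $\gamma$ may depend on $m$, the spectrum and the noise level.

Put $h=\tau/(1+\tau)$ and $W_\infty=\langle h\rangle$. This is the infinite-width limit of $W(\kappa)$, the error of the best kernel method.

**Theorem 4.**

*(a) $S(\kappa)>W(\kappa)$ for every $\kappa>0$.*

*(b) As $\kappa\to\infty$,*
$$\kappa\,(W(\kappa)-W_\infty)\to\langle h\sqrt{1-h}\rangle^2,\qquad \liminf\kappa\,(S(\kappa)-W_\infty)\ge\langle h\rangle\langle h(1-h)\rangle .$$

The proof is in Sec. E. Evaluating the beta integrals, the ratio of the two constants is
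$$C(\alpha)=\alpha\left(\frac{\Gamma(3/2)\,\Gamma(1+1/\alpha)}{\Gamma(1/2+1/\alpha)}\right)^2 .\tag{11}$$
To come within $\delta$ of $W_\infty$ as $\delta\to0$, a single nonlinearity therefore needs at least $C(\alpha)-o(1)$ times the width of the optimal mixture. By Cauchy–Schwarz, $C(\alpha)>1$. Moreover $C(2)\approx1.23$, and $C(\alpha)\sim\alpha/4$ as $\alpha\to\infty$.

The source of the gap is the last term of Eq. (8). An optimal model must not couple modes with different signal-to-noise ratios. With a single nonlinearity, every neuron carries all the active degrees and so couples them.

### 4.4 Mixtures do not help with an isotropic linear teacher

In [2], $x\sim\mathcal N(0,I_{n_0})$ and the teacher is linear and isotropic with unit energy. Let $n_0/m\to\phi$ and $n/n_0\to\kappa$. Under Gaussian equivalence (see [4, 5]), the test error is asymptotically $\mathcal E-\sigma^2$, where
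$$\mathcal E=\frac{\sigma^2+n_0^{-1}\sum_{i\le n_0}\mathbb E|Ge_i|^2}{1-\mathbb E\operatorname{tr}H^2/m}.\tag{12}$$
Here the $e_i\in L^2$ are the coordinate functions, and $H$ is the hat matrix of the vectors $\varphi_a/\sqrt{\gamma_*}\in L^2$. The effective ridge $\gamma_*$ satisfies $\gamma=\gamma_*(m-\mathbb E\operatorname{tr}H)$. The next result is a statement about Eq. (12); Thms. 1–4 do not use Gaussian equivalence.

**Corollary 1.** *Let $w(\tau)=\sup_t[\Phi_t(\tau)-t^2\kappa]$, and let $\mathcal E_*$ solve $1=\sigma^2/\mathcal E+\phi\,w(1/(\phi\mathcal E))$. Then $\liminf\mathcal E\ge\mathcal E_*$ for all iid features and all ridges. A linear activation with a tuned ridge approaches $\mathcal E_*$.*

*Proof.* The function $w$ is nondecreasing and 1-Lipschitz, since $0\le\partial_\tau q_t\le1$ at $u=u_t$. So the right side of the defining equation is continuous and strictly decreasing in $\mathcal E$. With $\tau=m/(n_0\mathcal E)$, Eq. (12) reads
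$$1=\frac{\sigma^2}{\mathcal E}+\frac1m\,\mathbb E\Big[\tau\sum_i|Ge_i|^2+\operatorname{tr}H^2\Big].$$
By Thm. 2, every finite limit point satisfies $1\ge\sigma^2/\mathcal E+\phi\,w(1/(\phi\mathcal E))$, and hence $\mathcal E\ge\mathcal E_*$.

A linear activation gives isotropic Gaussian vectors in $\mathbb R^{n_0}$. At $\tau_*=1/(\phi\mathcal E_*)$, choose $t$ with $\pi_t(\tau_*)=\kappa$ and take $r=r_t(\tau_*)$, letting $r\to\infty$ in the saturated case. Eq. (6) then gives equality. The corresponding ridge is positive because $u_t\le\Phi_t-t^2\pi_t=w(\tau_*)<1/\phi$. ∎

For the example in [2] we have $\phi=1/2$, $\kappa=8$ and $\sigma^2=2$, which gives $\mathcal E_*-\sigma^2\approx0.581$. This is the value reported there for the tuned linear model. The corollary shows that no mixture goes below it.

## 5 Conclusions

We determined the smallest asymptotic test error of ridge regression with iid random features of a given width, for power-law targets on the sphere. The optimal model is a mixture of nonlinearities whose neurons each serve one degree, allocated by a water-filling rule. With a power-law spectrum this mixture strictly beats every single nonlinearity. With the flat spectrum of [2] there is no gain.

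The results concern iid features and the usual ridge penalty. They do not restrict trained features, coupled sampling schemes or other penalties. The optimal mixture also uses the spectrum of the target and the noise level. The exact value of $S(\kappa)$ remains open, as does the problem of learning the mixture from data.

---

# Supplementary Materials

## A Outline for the proofs

Sec. B proves Thm. 1 and a variance bound needed for Thm. 4. Sec. C transfers Thm. 2 to the test error, which gives the lower bound in Thm. 3. Sec. D constructs the optimal mixture. Sec. E treats single nonlinearities.

We use the following standard facts. Constants $c,C>0$ may change from line to line.

- **Addition theorem.** If $J$ is a union of degrees and $Y_J(x)=(Y_i(x))_{i\in J}$, then $Y_J(x)^\top OY_J(x)=\operatorname{tr}O$ for every rotation-invariant matrix $O$. In particular $|Y_J(x)|^2=|J|$.
- **Matrix Chernoff [18].** Let $\psi_i=(Y_i(x_j))_{j\le m}/\sqrt m$, and let $\Psi$ have columns $\psi_i$, $i\in J$. For $0<\epsilon<1$,
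$$\mathbb P(\|\Psi^\top\Psi-I\|>\epsilon)\le2|J|e^{-\epsilon^2m/(3|J|)}.$$
If $|J|=O(D\log m)$, it follows that $\|\Psi^\top\Psi-I\|\le m^{-c}$ outside an event of probability at most $e^{-m^c}$. We call this event *exceptional*.
- **Sogge's bound [19].** A harmonic $Y$ of degree $\ell\ge1$ on $S^d$ satisfies $\|Y\|_4^4\le C\ell^{\max((d-1)/2,\,d-2)}\|Y\|_2^4$. The factor is $o(N_\ell)$, since $N_\ell\asymp\ell^{d-1}$.
- **Efron–Stein.** If $Z$ is a function of independent variables and $Z_a$ does not depend on the $a$-th one, then $\operatorname{Var}Z\le\sum_a\mathbb E(Z-Z_a)^2$.

## B Proof of Theorem 1

### B.1 Moments of a determinantal design

Let $\nu$ be a finite measure on $\mathbb R^m$ with $\Sigma=\int ff^\top d\nu$ finite. If the columns $F_a$ form a Poisson process of intensity $\nu$, then, as in [13],
$$\mathbb E\det(B+K)=\det(B+\Sigma)\qquad\text{for }B\succ0.\tag{S1}$$
To see this, reduce to $B=I$ and expand $\det(I+K)$ as the sum of the Gram determinants of all subsets of columns. By the Mecke and Cauchy–Binet formulas, the subsets of size $k$ contribute the $k$-th elementary symmetric function of the eigenvalues of $\Sigma$.

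Let $\mathrm{Det}(\nu)$ be the law with density $\det(I+K)/\det(I+\Sigma)$ relative to this Poisson process. Put $g=(I+\Sigma)^{-1}$ and $\mu=I-g$. For a bounded function $\phi$, put $L_\phi=\sum_a\phi(F_a)$ and $\Sigma_\phi=\int\phi\,ff^\top d\nu$. Note that $L_1$ is the number of features.

**Lemma 1.** *Under $\mathrm{Det}(\nu)$, we have $\mathbb EH=\mu$ and $\mathbb EL_\phi=\int\phi\,(1+f^\top gf)\,d\nu$. For symmetric $B$,*
$$\begin{aligned}
\operatorname{Var}(\operatorname{tr}BH)&=\mathbb E\operatorname{tr}(BHBH)-\operatorname{tr}(B\mu B\mu),\\
\operatorname{Cov}(L_\phi,\operatorname{tr}BH)&=\operatorname{tr}(Bg\Sigma_\phi g),\\
\operatorname{Var}L_\phi&=\mathbb EL_{\phi^2}-\operatorname{tr}\big[(\Sigma_\phi g)^2\big].
\end{aligned}$$

*Proof.* Weighting the Poisson law by $\prod_a(1+\epsilon\phi(F_a))$ multiplies its mass by $e^{\epsilon\int\phi\,d\nu}$ and changes its intensity to $(1+\epsilon\phi)\nu$. For small $s$ and $\epsilon$, Eq. (S1) therefore gives
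$$\mathbb E_{\mathrm{Det}(\nu)}\Big[\det(I+sBG)\prod_a(1+\epsilon\phi(F_a))\Big]=e^{\epsilon\int\phi\,d\nu}\det\big(I+(sB+\epsilon\Sigma_\phi)g\big).$$
The case $\phi=1$, $s=0$ shows that $L_1$ has exponential moments, so we may expand both sides to second order. We use
$$\det(I+X)=1+\operatorname{tr}X+\tfrac12\big[(\operatorname{tr}X)^2-\operatorname{tr}X^2\big]+\cdots.$$
The coefficients of $s$ and $\epsilon$ give the two means. The coefficient of $s^2$ gives $\operatorname{Var}(\operatorname{tr}BG)=\mathbb E\operatorname{tr}[(B(G-g))^2]$, which is the first identity because $G-g=\mu-H$. The coefficients of $s\epsilon$ and $\epsilon^2$ give the other two. ∎

Taking $\phi=1$ and using $g\Sigma g=\mu-\mu^2$, we obtain
$$\operatorname{Var}(L_1-\operatorname{tr}AH)=\mathbb E\big[L_1-2\operatorname{tr}AH+\operatorname{tr}(AHAH)\big]-\operatorname{tr}\big[((A-I)\mu)^2\big].\tag{S2}$$

### B.2 An iid design is a mixture of determinantal designs

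Features of Poisson width $p$ form a Poisson process whose intensity $\nu$ has mass $p$. We assume no moments. Given the features, draw a complex Gaussian vector $\xi\in\mathbb C^m$ with covariance $G$. Up to a numerical constant, its density is $\det(I+K)\,e^{-\xi^*(I+K)\xi}$.

The joint density, relative to the Poisson law and Lebesgue measure, is therefore proportional to
$$e^{-|\xi|^2}\det(I+K)\prod_ae^{-|F_a^\top\xi|^2}.$$
It follows that, *given $\xi$, the features have law $\mathrm{Det}(\nu_\xi)$*, where $d\nu_\xi=e^{-|f^\top\xi|^2}d\nu$. The marginal density of $\xi$ is finite almost everywhere and $\det(I+K)\ge\operatorname{tr}K$, so $\nu_\xi$ has a finite second moment almost surely. Write $g_\xi$ and $\mu_\xi$ for the corresponding matrices. Then $M=\mathbb E\mu_\xi$.

Average Eq. (S2) over $\xi$. The left side of Eq. (2) minus its right side equals
$$\mathbb E\operatorname{Var}(L_1-\operatorname{tr}AH\mid\xi)+\mathbb E\big\|(A-I)^{1/2}(\mu_\xi-M)(A-I)^{1/2}\big\|_F^2 .$$
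Both terms are nonnegative, which proves Thm. 1. ∎

The proof also applies when $\nu$ is random with fixed mass $p$: condition on $\nu$ together with $\xi$. The same is true of Eq. (8) and of the next lemma.

### B.3 Variances of the entries

On pairs $(f,\xi)$, define
$$d\rho=(1+f^\top g_\xi f)\,d\nu_\xi(f)\,d\mathbb P(\xi),\qquad \chi=(1+f^\top g_\xi f)^{-1/2},\qquad z=\chi\,g_\xi f .$$

**Lemma 2.** *The measure $\rho$ has mass $p$, and $\chi\le1$, $|z|\le1$. Moreover,*
$$\int\chi z_if_i\,d\rho=M_{ii},\qquad\int z_i^2\,d\rho\le M_{ii}(1-M_{ii}),\qquad\operatorname{Var}H_{ij}\ge\int z_i^2z_j^2\,d\rho .$$

*Proof.* The mass is $\mathbb EL_1=p$, and $|z|\le1$ because $g_\xi^2\preceq g_\xi$. Next, $\int\chi zf^\top d\rho=\mathbb E\mu_\xi=M$ and $\int zz^\top d\rho=\mathbb E(\mu_\xi-\mu_\xi^2)\preceq M-M^2$.

For the last claim, condition on $\xi$ and apply Lem. 1 with $B=(e_ie_j^\top+e_je_i^\top)/2$ and $\phi=z_iz_j$. This gives
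$$\operatorname{Cov}(L_\phi,H_{ij}\mid\xi)=\mathbb E[L_{\phi^2}\mid\xi]\ge\operatorname{Var}(L_\phi\mid\xi).$$
By Cauchy–Schwarz, $\operatorname{Var}(H_{ij}\mid\xi)\ge\mathbb E[L_{\phi^2}\mid\xi]$. Now average over $\xi$. ∎

## C Lower bound for the test error

In this section and in Sec. E, let $N\sim D\log m$ be such that $\{1,\dots,N\}$ is a union of degrees. We define $\mathcal L$ by Eq. (7), with the capped values $\bar\tau_i=\min(\tau_i,\log m)$.

The $e_i$ may be any orthonormal vectors that depend only on the inputs and satisfy $|e_i-\psi_i|\le m^{-c}$ off an exceptional event. The columns of $\Psi(\Psi^\top\Psi)^{-1/2}$ are one choice. Moving the $e_i$ by $m^{-c}$, or moving $H$ by $\sqrt D\,m^{-c}$ in Frobenius norm, changes $\mathcal L$ by $o(D)$.

**Lemma 3.** *Uniformly over feature distributions and ridges, $D\mathcal R\ge\mathbb E\mathcal L(H)-o(D)$.*

*Proof.* Add an independent sample, and let $H,G,\psi_i,e_i$ refer for now to all $m+1$ samples. Let $\hat\theta_{-j}$ be the fit that omits sample $j$. The leave-one-out identity gives
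$$(Hy)_j-\theta(x_j)=H_{jj}\varepsilon_j+(1-H_{jj})\big(\hat\theta_{-j}(x_j)-\theta(x_j)\big).$$
The noise $\varepsilon_j$ is independent of everything else on the right. Squaring and summing over $j$, we find
$$\frac{m+1}{\sigma^2}\,\mathbb E\|\hat\theta-\theta\|^2\ge\mathbb E\Big[\sum_{i\le N}\bar\tau_i|G\psi_i|^2+\operatorname{tr}H^2-\sum_jH_{jj}^2\Big].$$
Let $P$ project onto the span of the $e_i$. Off the exceptional event, $P_{jj}\le2N/m$. Writing $H=H(I-P)+HP$ gives
$$\Big(\sum_jH_{jj}^2\Big)^{1/2}\le\|H(I-P)\|_F+\sqrt{2N/m}\,\|H\|_F .$$
Since $\|H\|_F^2\le n$, the bracket is at least $\mathcal L(H)-o(D)$. On the exceptional event the bracket is nonnegative and $\mathcal L\le 2N\log m$.

Finally, deleting the extra sample changes $K$, and hence $H$, by a matrix of rank at most 2. It moves each $\psi_i$ by $O(\sqrt{N/m})$. So it changes $\mathcal L$ by $o(D)$. ∎

Since $\Phi_t(\tau)\le\min(\tau,1+t^2)$, dominated convergence gives $D^{-1}\sum_{i\le N}\Phi_t(\bar\tau_i)\to\langle\Phi_t\rangle$. Lem. 3 and Thm. 2 now imply $\liminf\mathcal R\ge W(\kappa)$ for every sequence of feature distributions and ridges.

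## D Construction of the optimal mixture

**Lemma 4.** *Let $J$ be the set of modes of degree $\ell$. Consider $(\pi+o(1))N_\ell$ iid vectors $f_a=\sqrt{r/N_\ell}\,Y_J(w_a)$. As $\ell\to\infty$, the first two moments of their hat matrix are given by Eq. (4), uniformly for $\pi$ and $r$ in compact subsets of $(0,\infty)$.*

*Proof.* Subscripts on $G$ denote omitted vectors. Let $\delta=f_1^\top G_1f_1$. By rotation invariance, $\mathbb E[\delta\mid f_1]=r\,\mathbb E\operatorname{tr}G_1/N_\ell$. By Efron–Stein and Eq. (1),
$$\mathbb E\operatorname{Var}(\delta\mid f_1)\le\sum_{a\ge2}\mathbb E(f_1^\top G_{1a}f_a)^4 .$$
As a function of $w_1$, the quantity $f_1^\top G_{1a}f_a$ is a harmonic of degree $\ell$ with $L^2$ norm at most $r/\sqrt{N_\ell}$. Sogge's bound makes each summand $o(1/N_\ell)$, so $\delta$ concentrates.

Each vector contributes $\mathbb E[\delta/(1+\delta)]$ to $\mathbb E\operatorname{tr}H$. This gives the equation for $u$, which has a unique root in $[0,1]$.

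Since $\mathbb E\operatorname{tr}H$ is concave in $r$, its derivative also converges. We have $r\partial_r\operatorname{tr}H=\operatorname{tr}(H-H^2)$ and $r=u/((\pi-u)(1-u))$. Hence
$$u-u^2-V=\Big(\frac1{u(1-u)}+\frac1{\pi-u}\Big)^{-1},$$
which is the equation for $V$. Uniformity follows because both normalized traces are Lipschitz in $\pi$ and $\log r$. ∎

The function $\kappa(t)=\langle\pi_t\rangle$ is continuous. It tends to $0$ as $t\to\infty$, since $\pi_t\le2+t^{-2}$ and $\pi_t(\tau)=0$ for $\tau\le t$. It tends to $\infty$ as $t\to0$, by Fatou's lemma.

Fix $t$ with $\kappa(t)<\kappa$, and a large constant $R$. For a degree with signal-to-noise ratio $\tau$, use Eq. (10) with $(\pi_t,r_t)$ replaced by
$$(\pi,r)=\begin{cases}(\pi_t(\tau),\ \min(r_t(\tau),R^4))&\text{if }\tau\le R,\\(2\log\tau,\ \tau)&\text{if }\tau>R.\end{cases}$$
For large $R$ and $m$, the probabilities sum to less than 1. The remaining neurons get the zero activation.

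**Population error.** In the harmonic basis, the rescaled features $\sqrt{m/\gamma}\,\varphi_a$ are the vectors of Lem. 4. Their matrices $K^\circ,G^\circ,H^\circ$ are block diagonal over the degrees. We bound $\mathbb E\operatorname{tr}[\tau(G^\circ)^2+(H^\circ)^2]/N_\ell$ on each block.

- For an ignored degree, it equals $\tau$.
- For a shrunk degree with $r_t\le R^4$, it tends to $\Phi_t-t^2\pi_t$, by Lem. 4 and Eq. (6). The shrunk modes with $r_t>R^4$ or $\pi_t<1/R$ have bounded error, and their number divided by $D$ vanishes as $R\to\infty$.
- For a saturated degree with $\tau\le R$, Eq. (4) gives $1-u\le R^{-2}$. The limit is therefore at most $1+1/R$.
- For $\tau>R$, apply the Golden–Thompson inequality one neuron at a time. On this block, it gives $\mathbb E\operatorname{tr}e^{-sK^\circ}\le N_\ell\exp(-\pi(1-e^{-sr}))$. Integrating against $se^{-s}ds$ and splitting at $s=1/r$ yields $\mathbb E\operatorname{tr}(G^\circ)^2\le N_\ell(r^{-2}+e^{-\pi/2})$. So the error per mode is at most 3, and there are $O(R^{-1/\alpha}D)$ such modes.

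The total is at most $\big(\langle\Phi_t\rangle-t^2\kappa(t)+o(1)\big)D$ as $m\to\infty$ and then $R\to\infty$.

**Test error.** Let $J$ be the set of the $O(D)$ active modes, and let $\hat\Sigma=\Psi^\top\Psi$. The fit lies in the span of these modes, and
$$\hat\theta_J-\theta_J=\big(I+H^\circ(\hat\Sigma-I)\big)^{-1}(H^\circ\zeta-G^\circ\theta_J),\qquad\zeta=\frac1m\sum_jY_J(x_j)\Big(\varepsilon_j+\sum_{i\notin J}\theta_iY_i(x_j)\Big).$$
We have $\mathbb E[\zeta\mid\theta]=0$ and $\mathbb E\zeta\zeta^\top=(\sigma^2+\sum_{i\notin J}\lambda_i)I/m=(\sigma^2+o(1))I/m$.

Off the exceptional event, the inverse is $I+o(1)$. On that event the conditional error is polynomially bounded in $m$, because $\|K^\circ\|$ is. So the test error obeys the same bound as the population error.

Together with Sec. C, this shows that whenever $\kappa(t)<\kappa$,
$$W(\kappa)\le\limsup_m\inf_{\text{mixtures}}\mathcal R\le\langle\Phi_t\rangle-t^2\kappa(t)\le W(\kappa(t)).$$
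Thus $W$ is finite on $(0,\infty)$. It is convex and hence continuous. Letting $\kappa\downarrow\kappa(t)$ identifies the maximizer in Eq. (9). Letting $\kappa(t)\uparrow\kappa$ completes the proof of Thm. 3. ∎

## E Single nonlinearities

### E.1 Reduction to harmonic coordinates

We may assume $S(\kappa)<\infty$. Take a subsequence of single nonlinearities and ridges with $\mathcal R\to S(\kappa)$. By the Funk–Hecke formula,
$$\sqrt{m/\gamma}\,f(w\cdot x)=\sum_ic_iY_i(w)Y_i(x),$$
where $c_i$ depends only on the degree. Put $k_i=nc_i^2$ and $\Theta=\sum_i\min(c_i^2,1/n)$. Passing to a further subsequence, $\Theta$ is either bounded or tends to infinity.

Let $\mathbf Y_i=(Y_i(w_a))_{a\le n}$. The coefficients of the fit are $\hat\theta_i=b_i^\top y/\sqrt m$, where $b_i=c_iGF\mathbf Y_i$. Mode $i$ contributes at least $\mathbb E[\tau_i(1-b_i^\top\psi_i)^2+|b_i|^2]$ to $D\mathcal R$. Minimizing over $b_i$ and using Jensen's inequality shows that this is at least $h_i=\tau_i/(1+\tau_i)$. Thus, for every $N_1$,
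$$\mathbb E\sum_{i>N_1}|b_i|^2\le D\mathcal R-\sum_{i\le N_1}h_i.\tag{S3}$$

Let $0\le s_i\le c_i^2$ be constant on degrees. The matrix $B[s]=\sum_is_i\mathbf Y_i\mathbf Y_i^\top$ has diagonal entries $\sum_is_i$. Its off-diagonal part has expected squared Frobenius norm at most $n^2\sum_is_i^2$. The matrix $F^\top G^2F$ lies between $0$ and $I$ and has trace $\operatorname{tr}(H-H^2)$. Therefore
$$\mathbb E\sum_{i:\,s_i>0}|b_i|^2\ge\Big(\sum_is_i\Big)\mathbb E\operatorname{tr}(H-H^2)-n^{3/2}\Big(\sum_is_i^2\Big)^{1/2}.\tag{S4}$$

**The case $\Theta\to\infty$.** Take $N_1=0$ and $s_i=\min(c_i^2,1/n)$. Then
$$\mathbb E\operatorname{tr}(H-H^2)\le D\mathcal R/\Theta+n/\sqrt\Theta=o(D).$$
Fix $t\ge0$ and put $\tau_i'=\min(\tau_i,1+t^2)$. Using $G-G^2=H-H^2$ and then $\operatorname{tr}H\le n$,
$$\mathbb E\mathcal L\ge\sum_{i\le N}\mathbb E\big[\tau_i'(1-H_{ii})+H_{ii}\big]-o(D)\ge\sum_{i\le N}\tau_i'-t^2n-o(D).$$
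By Lem. 3, $S(\kappa)\ge\langle\min(\tau,1+t^2)\rangle-t^2\kappa$. For the maximizer $t$ in Eq. (9), this exceeds $W(\kappa)$, since $\Phi_t<\min(\tau,1+t^2)$ on shrunk modes. For $t=0$, it exceeds $W_\infty$ by a constant independent of $\kappa$. So both lower bounds in Thm. 4 hold in this case.

**The case of bounded $\Theta$.** Let $J=\{i\le N\}\cup\{i:k_i\ge1/\log m\}$, so that $|J|=O(D\log m)$. Put $r_0=\sum_{i\notin J}c_i^2\le\Theta$. Write $F=\Psi F_1+F_2$, where $F_1=(c_iY_i(w_a))_{i\in J,\,a\le n}$. Orthogonality of the harmonics gives
$$\mathbb E[F_2^\top F_2\mid w]=B[c^2\mathbf 1_{J^c}],\qquad\mathbb E\|\Psi^\top F_2\|_F^2=nr_0|J|/m.\tag{S5}$$

Let $T=(\Psi^\top\Psi)^{1/2}$. Let $(e_i)_{i\in J}$ be the columns of $U=\Psi T^{-1}$, and extend them to an orthonormal basis. In this basis,
$$F=\begin{pmatrix}TF_1+U^\top F_2\\F_3\end{pmatrix},\qquad F_3^\top F_3\preceq F_2^\top F_2 .$$
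Let $\tilde H$ be the hat matrix of $\tilde F=\binom{F_1}{F_3}$. On the exceptional event, take any basis and set $F_3=0$.

Multiplying $\tilde F$ by $T\oplus I$ changes its hat matrix by $O(m^{-c})$ in operator norm, and the change has rank at most $2n$. Also, $H$ is a Lipschitz function of $F$ in Frobenius norm, as one sees from the resolvent of $\left(\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\right)$. Hence $\mathbb E\|H-\tilde H\|_F^2\le Dm^{-c}$.

The vectors $b_i^\top$, $i\in J$, are the rows of $T^{-1}(U^\top H-U^\top F_2F^\top G)$, and $\|F^\top G\|\le1$. Combining these facts with Lem. 3, we obtain
$$D\mathcal R\ge\mathbb E\mathcal L(\tilde H)-o(D),\qquad\mathbb E\sum_{i\in J,\,i>N_1}|\tilde He_i|^2\le2\,\mathbb E\sum_{i>N_1}|b_i|^2+o(D).\tag{S6}$$

Given the inputs, the columns $f$ of $\tilde F$ are iid, with $f_i=c_iY_i(w)$ for $i\in J$. Write $M=\mathbb E\tilde H$. We pass to Poisson width $n$ whenever we apply Eq. (8) or Lem. 2. This changes $\mathbb E\mathcal L$ by $o(D)$, and changes $M$ by $o(D)$ in trace norm.

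### E.2 Large coefficients force a nearly full trace

**Lemma 5.** *Given $\epsilon,C>0$, there is a constant $k$ with the following property. For large $n$ and any union $Z$ of degrees at most $Cn^{1/d}$, the hat matrix of the $n$ vectors $\sqrt{k/n}\,Y_Z(w_a)$ satisfies*
$$\mathbb E\operatorname{tr}H\ge\min(n,|Z|)-\epsilon n.$$

*Proof.* Suppose $\mathbb E\operatorname{tr}H<|Z|-\epsilon n$. Let $G$ be the resolvent of the first $n-1$ vectors, so that $\mathbb E\operatorname{tr}G\ge\epsilon n$. The function $\Xi(w)=Y_Z(w)^\top GY_Z(w)/n$ is a polynomial of degree $O(n^{1/d})$, and $0\le\Xi\le|Z|/n=O(1)$. Moreover,
$$n-\mathbb E\operatorname{tr}H=n\,\mathbb E\,(1+k\,\Xi(w_n))^{-1}.$$
It suffices to show that $\mathbb P(\Xi(w_n)<\eta)\le\epsilon/2$ for some $\eta>0$ independent of $k$.

Fix a spherical cap of measure $R/n$. Let $O$ be the integral of $Y_ZY_Z^\top$ over the cap, so that $0\preceq O\preceq I$. By rotation invariance, $\mathbb E\operatorname{tr}OG\ge\epsilon R$. By Efron–Stein, Eq. (1) and invariance again,
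$$\operatorname{Var}(\operatorname{tr}OG)\le\sum_a\mathbb E\operatorname{tr}O(G_a-G)=\frac Rn\sum_a\mathbb E\operatorname{tr}(G_a-G)\le R .$$
The average of $\Xi$ over the cap is $\operatorname{tr}(OG)/R$. So, with probability at least $1-4/(\epsilon^2R)$, the cap contains a point where $\Xi\ge\epsilon/2$.

Restrict $\Xi$ to a great circle through this point, and multiply arc length by $n^{1/d}$. The result is an entire function of the rescaled variable $s$, with $|\Xi(s)|\le C'e^{C'|\operatorname{Im}s|}$ and $\Xi(0)\ge\epsilon/2$. By Montel's theorem, such functions form a compact family, and none of them vanishes identically. On any fixed interval, the measure of $\{\Xi<\eta\}$ therefore tends to 0 with $\eta$, uniformly over the family.

Integrating in polar coordinates, the fraction of the cap on which $\Xi<\eta$ also tends to 0 uniformly, for fixed $R$. By invariance, $\mathbb P(\Xi(w_n)<\eta)$ is the expectation of this fraction. Choose $R$, then $\eta$, and then $k=2/(\epsilon\eta)$. ∎

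### E.3 Proof of Theorem 4(a)

Suppose $S(\kappa)=W(\kappa)$, and choose $t$ with $\langle\pi_t\rangle=\kappa$. By Eq. (S6), the right side of Eq. (8) for $\tilde H$ exceeds $\sum_i\Phi_t(\bar\tau_i)$ by only $o(D)$.

Put $u_i=u_t(\bar\tau_i)$. On $[0,1]$ we have $\tilde q_i(u)-\Phi_t(\bar\tau_i)\ge c(u-u_i)^2$. Indeed, if $\omega v\le1/2$, then $\tilde q_i$ increases with slope at least 1. Otherwise $v$ is bounded below and $\tilde q_i$ is strongly convex. For $\bar\tau_i\le t/2$, which covers all but $O(D)$ modes, the same difference is at least $cu$. Hence
$$\sum_{i\le N}|M_{ii}-u_i|=o(D),\qquad\operatorname{tr}M=(\langle u_t\rangle+o(1))D,\qquad\mathbb E\|A\tilde H-\tilde HA\|_F^2=o(D).\tag{S7}$$

**Many active coefficients are bounded.** Let $a_0=\langle\mathbf 1_{u_t>0}\rangle$. On shrunk modes $u_t<\min(1,\pi_t)$, so we can fix $\epsilon>0$ with $\langle u_t\rangle+3\epsilon<\min(\kappa,a_0)$. Take $k$ from Lem. 5, with error $\epsilon D$, and let $Z$ be the set of active modes with $k_i\ge k$.

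Since $\tilde F^\top\tilde F\succeq(k/n)\sum_{i\in Z}\mathbf Y_i\mathbf Y_i^\top$, Lem. 5 and Eq. (S7) give
$$\min(n,|Z|)\le(\langle u_t\rangle+\epsilon+o(1))D.$$
The minimum must therefore be $|Z|$. So the set $\mathcal J$ of active modes with $k_i<k$ and $\tau_i\le\log m$ has at least $\epsilon D$ elements. The number of active modes with $u_i<\eta$, divided by $D$, vanishes as $m\to\infty$ and then $\eta\to0$. It follows that $\sum_{i\in\mathcal J}M_{ii}\ge cD$.

**These coefficients couple distant degrees.** Fix $\delta>0$. Group the degrees in $\mathcal J$ into bands $I_s$, according to the value $s=\lfloor i/(\delta D)\rfloor$ at their first index. Each band has at most $2\delta D$ modes. By the addition theorem,
$$\sum_{i\in I_s}f_i^2\le C\delta,\qquad\sum_{i\in\mathcal J}f_i^2\le C,$$
with $C$ independent of $\delta$.

Call $i,j\in\mathcal J$ *far* if their band indices differ by at least 2. For such a pair, $|A_{ii}-A_{jj}|\ge c(\delta)>0$. So Lem. 2 and Eq. (S7) give
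$$\int\sum_{\text{far}}z_i^2z_j^2\,d\rho=o(D).$$
Put $X_s=\sum_{i\in I_s}f_iz_i$. By Lem. 2 and Cauchy–Schwarz,
$$\begin{aligned}
c^2D^2\le\Big(\int\chi\sum_sX_s\,d\rho\Big)^2&\le n\int\Big(3\sum_sX_s^2+\sum_{\text{far}}f_if_jz_iz_j\Big)d\rho\\
&\le3C\delta n^2+Cn^{3/2}\Big(\int\sum_{\text{far}}z_i^2z_j^2\,d\rho\Big)^{1/2}.
\end{aligned}$$
The right side is $3C\delta n^2+o(D^2)$, which is a contradiction for small $\delta$. ∎

### E.4 Proof of Theorem 4(b)

**The optimal mixture.** Rewrite Eq. (5) as
$$q_t=h+\omega^2(u-h)^2+2t\omega u(1-u)+t^2u^2.$$
Thus $0\le\Phi_t-h\le2th\sqrt{1-h}+t^2h^2$, and $(\Phi_t-h)/t\to2h\sqrt{1-h}$ as $t\to0$. Put $j=\langle h\sqrt{1-h}\rangle$. For large $\kappa$, the inequality gives $W(\kappa)-W_\infty\le j^2/(\kappa-\langle h^2\rangle)$. Taking $t=j/\kappa$ and using dominated convergence gives the matching lower bound.

**Single nonlinearities.** We may restrict to a sequence $\kappa\to\infty$ along which $S(\kappa)-W_\infty=O(1/\kappa)$. Below, limits are taken as $m\to\infty$ and then $\kappa\to\infty$. Completing the square in Eq. (S6) gives
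$$\limsup_m\frac1D\sum_{i\le N}\bar\omega_i^2\,\mathbb E|(\tilde H-\bar h_i)e_i|^2\le S(\kappa)-W_\infty,\tag{S8}$$
where bars refer to $\bar\tau_i$.

*Step 1: $n\Theta^2=o(D)$.* Eq. (S8) implies $\mathbb E\operatorname{tr}(H-H^2)\ge cD$. Apply Eq. (S3) with $N_1=N$, and Eq. (S4) with $s_i=c_i^2\mathbf 1_{i\notin J}$. This gives $r_0=O(1/\kappa)$.

Let $H^\circ$ be the hat matrix of the vectors $(c_iY_i(w_a))_i\in\ell^2$. Its $J$ block is $F_1(I+B[c^2])^{-1}F_1^\top$, while that of $\tilde H$ is $F_1(I+F_1^\top F_1+F_3^\top F_3)^{-1}F_1^\top$. By Eq. (S5) and the operator monotonicity and convexity of the inverse,
$$M_{ii}\ge\mathbb EH^\circ_{ii}\qquad\text{for }i\in J.\tag{S9}$$

Put $B'=B[\min(c^2,1/n)]$. Cauchy–Schwarz gives
$$\mathbb E\operatorname{tr}H^\circ\ge\mathbb E\operatorname{tr}B'(I+B')^{-1}\ge\frac{(\mathbb E\operatorname{tr}B')^2}{\mathbb E\operatorname{tr}(B'+B'^2)}\ge\frac{n\Theta}{2+\Theta}.$$
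On the other hand, Eq. (S9) and $\operatorname{rank}\tilde H\le n$ give
$$\mathbb E\operatorname{tr}H^\circ\le nr_0+N_1+\Big(n\,\mathbb E\sum_{i\in J,\,i>N_1}|\tilde He_i|^2\Big)^{1/2}.$$
Take $N_1=\lfloor\kappa^{1/4}D\rfloor$. By Eqs. (S3) and (S6), the right side is $o(\sqrt\kappa\,D)$. Hence $\Theta=o(\kappa^{-1/2})$.

*Step 2: an upper bound on the coefficients.* Let $K^\circ$ and $G^\circ$ correspond to $H^\circ$. Put $g^\circ=\operatorname{diag}(1/(1+k_i))$ and
$$\Delta=(g^\circ)^{1/2}(K^\circ-\mathbb EK^\circ)(g^\circ)^{1/2}.$$
Then $\mathbb E\|\Delta\|_F^2\le n\Theta^2$ and $G^\circ=(g^\circ)^{1/2}(I+\Delta)^{-1}(g^\circ)^{1/2}$.

Raise every eigenvalue of $\Delta$ below $-1/2$ to $-1/2$, and call the resulting resolvent $G'$. Then $0\preceq G'\preceq G^\circ\preceq I$, the difference $G^\circ-G'$ has rank at most $4\|\Delta\|_F^2$, and $\|G'-g^\circ\|_F\le2\|\Delta\|_F$. Therefore
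$$\mathbb E\|G^\circ-g^\circ\|_F^2\le16n\Theta^2=o(D).$$

Fix $\eta>0$. By this bound and Eqs. (S8) and (S9), all but $o(D)$ of the modes with $\eta\le h_i\le1-\eta$ satisfy $k_i\le\tau_i+o(1)$. These modes form a union of degrees, which we call $\mathcal J$.

*Step 3: the variance.* Restrict the vector $z$ of Lem. 2 to $\mathcal J$, and put $\bar z=((1-h_i)f_i)_{i\in\mathcal J}$. By the addition theorem, $|\bar z|$ and $|\omega\bar z|$ are constants, where $\omega=\operatorname{diag}(\omega_i)$. Lem. 2 gives
$$\int|z-\chi\bar z|^2d\rho\le\sum_{i\in\mathcal J}\big[M_{ii}(1-M_{ii})-2(1-h_i)M_{ii}+(1-h_i)^2k_i\big]=o(D).$$
Here we used Eq. (S8), Step 2 and the identity $(1-h)^2\tau=h(1-h)$.

Using $\int\chi z_if_i\,d\rho=M_{ii}$ once more, we get
$$\int\chi^2|\bar z|^2d\rho=\sum_{\mathcal J}h_i(1-h_i)+o(D),\qquad\int\chi^2|\omega\bar z|^2d\rho=\sum_{\mathcal J}h_i+o(D).$$
Because the two norms are constants, $\int|z||\omega z|\,d\rho$ equals the geometric mean of these two quantities up to $o(D)$. Finally, by Lem. 2 and Cauchy–Schwarz,
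$$\sum_{i,j\in\mathcal J}\omega_i^2\operatorname{Var}\tilde H_{ij}\ge\int|z|^2|\omega z|^2d\rho\ge\frac1n\Big(\sum_{\mathcal J}h_i\sum_{\mathcal J}h_i(1-h_i)-o(D^2)\Big).$$
The left side is at most the sum in Eq. (S8). Letting $\eta\to0$ gives
$$\liminf_{\kappa\to\infty}\kappa\,(S(\kappa)-W_\infty)\ge\langle h\rangle\langle h(1-h)\rangle. \qquad ∎$$
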